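# Aggregation as a Gaussian Mechanism: Sharp Privacy Guarantees for Co-occurrence Summaries of Electronic Health Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representation learning from electronic health records (EHR) is often called privacy-preserving because it uses only aggregated co-occurrence counts. These counts are exact, dependent, and often more numerous than the patients, and the protection they give has not been quantified. We quantify it for multimodal latent variable models with Poisson record lengths, allowing heterogeneous patients, unequal feature frequencies, and co-occurrences of any fixed order $k$. Suppose that each of the $d$ features is recorded much more than $d^{k-1}$ times. We prove that the exact summary then protects a patient asymptotically as well as a Gaussian mechanism with the same covariance, and no better. A linear attack is optimal among all attacks, and its power is determined by a Mahalanobis distance. The result holds for worst-case records under a mild regularity condition, even if the attacker knows every latent state, and the exponent $k-1$ cannot be lowered. In the model behind the CLAIME algorithm, $N$ counts from $n$ patients give the Gaussian privacy parameter $\sqrt{N/n}$. Thus a co-occurrence matrix hides membership exactly when $n\gg d^2$.

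## 1 Introduction

Electronic health records are among the richest sources of clinical data and among the hardest to share. A common remedy is to release only the number of times that pairs of codes or concepts occur together (Finlayson et al., 2014). Such summaries suffice for learning embeddings and knowledge graphs (Beam et al., 2020; Hong et al., 2021; Xu et al., 2023). Cai et al. (2024) brought multimodal contrastive learning into this framework with their algorithm CLAIME. They describe it as privacy-preserving because it needs no patient-level data, and they suggest co-occurrence tensors as a next step.

No theorem supports this description, and aggregates can certainly leak. Allele frequencies can reveal membership in a study (Homer et al., 2008; Dwork et al., 2015), and pairwise statistics reveal more (Wang et al., 2009). When the cohort is small, co-occurrence counts can determine an attribute of every subject (Kasiviswanathan et al., 2010), or the records themselves (Bresler et al., 2025). An institution that shares a summary needs a statement of the opposite kind: a bound on what any attack can achieve.

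Sharp bounds of this kind are known when the released coordinates are independent. Sankararaman et al. (2009) found the optimal power of membership tests in that case, and Azize and Basu (2025) expressed it for a fixed target through a Mahalanobis distance. For dependent data, Murakonda et al. (2021) computed the approximate power of a particular tracing statistic. The idea that the other records can serve as privacy noise is due to the literature on noiseless and distributional privacy (Bhaskar et al., 2011; Bassily et al., 2013).

These results do not cover co-occurrence counts. A patient contributes $d$ random numbers to about $d^k/k!$ integer statistics. The summary could therefore satisfy arithmetic constraints that expose a record, even when every linear test fails. Normal approximation does not exclude this. Even for Gaussian data, a Gram matrix is close to a Gaussian matrix in total variation only when $n\gg d^3$ (Jiang and Li, 2015; Bubeck et al., 2016), whereas membership is decided at $n\asymp d^2$.

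We show that such constraints do not help the attacker once every feature is recorded much more than $d^{k-1}$ times. The optimal power curve is then asymptotically the Gaussian curve of Dong et al. (2022). This yields an $(\epsilon,\delta)$ guarantee with no added noise, and an explicit formula for the exposure of each patient. To our knowledge, it is the first sharp privacy guarantee for exact co-occurrence counts in growing dimension.

The proof does not approximate the law of the summary. An entropy bound shows that adding one code to a typical record is hard to detect, and a symmetry of an enlarged model transfers this to every regular record. Shifts of the summary then have approximate logarithms that are linear in the shift. Finally, a contraction argument identifies these logarithms with the Gaussian score. The covariance identity that we use comes from the Malliavin–Stein method (Peccati et al., 2010). Spreading difference operators over independent summands, and extracting a smooth component from each summand, are standard devices for local limit theorems (McDonald, 1979; Röllin and Ross, 2015).

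Section 2 describes the model and the attack. Section 3 states the results, Section 4 relates them to published EHR studies, and Section 5 discusses their limits. The proofs are in the Supplementary Material.

## 2 Method

Let $\mathbb N=\{0,1,\dots\}$ and $[d]=\{1,\dots,d\}$, and let $e_w$ be the $w$-th unit vector of $\mathbb R^d$. For $\gamma\in\mathbb N^d$, write $|\gamma|=\sum_w\gamma_w$, $\gamma!=\prod_w\gamma_w!$ and $q^\gamma=\prod_wq_w^{\gamma_w}$. We denote total variation distance by $\mathrm{TV}$, and the standard normal distribution function and density by $\Phi$ and $\varphi$. An integer $k\ge2$ is fixed throughout. The constants $C,c>0$ depend only on $k$ and may change from line to line.

### 2.1 Model Assumptions

A record is a vector $x\in\mathbb N^d$ of feature counts, with all modalities concatenated. The cohort contains $n$ patients besides the target of the attack. Their records satisfy

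$$X_{iw}\sim\mathrm{Poisson}(\theta_{iw}),\qquad\text{independently over } i\in[n],\ w\in[d].\tag{2.1}$$

The intensities are fixed and may be known to the attacker.

In the model of Cai et al. (2024), patient $i$ has a latent state $\mathbf c_i$ and modality-specific noise $\epsilon_{i,w}$. Each entry of modality $M$ equals $w$ with probability $p_{i,w}\propto\exp(\langle\mathbf v_w^\star,\mathbf c_i\rangle+\epsilon_{i,w})$. If the number of entries is Poisson with mean $\bar T_M$, then conditionally on the latent variables we obtain (2.1) with $\theta_{iw}=\bar T_Mp_{i,w}$. Model (2.1) also allows any number of modalities, non-Gaussian latent states, and nonlinear links.

### 2.2 Co-occurrence Summaries and the Linear Attack

The summary of order $k$ is

$$Z=\sum_{i=1}^n\psi(X_i),\qquad \psi_\gamma(x)=\prod_{w}\binom{x_w}{\gamma_w},\quad 1\le|\gamma|\le k.\tag{2.2}$$

It has $N=\binom{d+k}{k}-1$ integer coordinates. For $k=2$, it is equivalent to the feature totals together with all within-modality and cross-modality co-occurrence matrices. The cross-patient counts used by CLAIME equal $Z_{e_w}Z_{e_{w'}}-Z_{e_w+e_{w'}}$. Hence the CLAIME embeddings are functions of the summary and inherit any guarantee for it.

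If the target has record $x$, the institution releases $Z+\psi(x)$. The attacker tries to decide between two records $x$ and $x'$. The best power at level $\alpha$ is

$$\mathrm{Pow}_{x,x'}(\alpha)=\sup\big\{\mathbb EF(Z+\psi(x')):\ 0\le F\le1,\ \mathbb EF(Z+\psi(x))\le\alpha\big\}.$$

Since $\psi(0)=0$, the choice $x=0$ is membership inference. The choice $x'=x+e_w$ is inference about one code by an attacker who knows the rest of the record.

Let $m=\mathbb EZ$ and $\Gamma=\mathrm{Cov}(Z)$. The matrix $\Gamma$ is positive definite, because a nonconstant polynomial of $X_i$ has positive variance. Define

$$\|b\|=(b^\top\Gamma^{-1}b)^{1/2},\qquad \mu(x,x')=\|\psi(x')-\psi(x)\|,\qquad S_b(z)=b^\top\Gamma^{-1}(z-m).$$

Given a release $z$, the *linear attack* decides for $x'$ when $S_{\psi(x')-\psi(x)}(z-\psi(x))$ is large. If $Z$ were Gaussian, this attack would be optimal, with power

$$G_\mu(\alpha)=\Phi\big(\Phi^{-1}(\alpha)+\mu\big),\qquad\mu=\mu(x,x').$$

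We extend $G_\mu$ by $0$ for $\alpha\le0$ and by $1$ for $\alpha\ge1$.

**Remark 2.1.** The average size of $\mu$ does not depend on the model. Choose $i$ uniformly, and let $x,x'$ be independent copies of $X_i$. Then $\mathbb E\mu(x,x')^2=2\,\mathrm{tr}(\Gamma^{-1}\Gamma)/n=2N/n$. In the same way, $\mathbb E\mu(0,x)^2\ge N/n$.

## 3 Theoretical Analysis

### 3.1 Privacy of Co-occurrence Summaries

**Assumption 3.1.** There are $q_1,\dots,q_d\in[1/d,1]$ and $\Lambda\ge\max(1,\log n)$ such that $q_w/\Lambda\le\theta_{iw}\le\Lambda q_w$ for all $i$ and $w$.

The frequencies $q_w$ may differ by a factor of $d$, so Zipf's law is allowed. Gaussian logits with bounded variances give $\Lambda=n^{o(1)}$ with high probability when $d\le n$. We write $a\lessapprox b$ for $a\le C\Lambda^Cb$, and set $T=\sum_wq_w$.

Call a record $x$ *regular* if

$$\max_wx_w\le\Lambda^2\qquad\text{and}\qquad\sum_w x_w/q_w\le\Lambda^2d.$$

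A record drawn from the model is regular with very high probability, by (S2) below. A regular record need not be likely under the model.

Our first result concerns a single code.

**Theorem 3.1.** *Under Assumption 3.1, for every regular $x$ and every $w$,*

$$\mathrm{TV}\big(Z+\psi(x+e_w),\,Z+\psi(x)\big)\lessapprox\sqrt{\frac{d^{k-1}}{nq_w}}.$$

The proof is in Supplementary S2.1. For matrices, a code is thus protected once its expected count is well above the vocabulary size. This can happen while $N$ exceeds $n$ by a power of $d$.

For general pairs of records, define

$$\Delta=\frac{d^{k-1}}{n\min_wq_w},\qquad R^2=\frac{d^{k-1}}{n}\sum_w\frac{(x_w-x'_w)^2}{q_w}.$$

**Theorem 3.2.** *Under Assumption 3.1, let $x\ne x'$ be regular and let $\mu=\mu(x,x')$. For all $\alpha\in[0,1]$,*

$$G_\mu(\alpha-\varepsilon)-\varepsilon\ \le\ \mathrm{Pow}_{x,x'}(\alpha)\ \le\ G_\mu(\alpha+\varepsilon)+\varepsilon,\qquad \varepsilon=C\Lambda^C\sqrt{1+R}\;\Delta^{1/12}.$$

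*The linear attack achieves the lower bound.*

The proof is in Supplementary S2.2 and S2.3. The quantity $R$ is a crude upper bound for $\mu$, in the sense that $\mu\lessapprox R$. For membership of a typical patient, $R^2\lessapprox d^k/n$. With equal frequencies and $n\asymp d^k$, we have $\Delta\asymp1/T$. The error then vanishes as soon as the record length exceeds a large enough power of $\Lambda$.

The additive error can be made much smaller than $1/n$, as is customary in differential privacy, at the cost of a constant factor in $\mu$.

**Corollary 3.1.** *In the setting of Theorem 3.2, let $e^{-\Lambda^2}\le\delta\le1/2$ and*

$$\epsilon=C\mu\sqrt{\log(1/\delta)}+C\Lambda^C\sqrt{1+R}\;\Delta^{1/12}.$$

*If $\epsilon\le1$, then every set $A$ satisfies $\mathbb P(Z+\psi(x')\in A)\le e^\epsilon\,\mathbb P(Z+\psi(x)\in A)+\delta$.*

The parameter $\mu$ involves the inverse of an $N\times N$ matrix. For sparse records it has a simple form. Let

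$$\mu_0(x)^2=\sum_{|\gamma|=k}\frac{\psi_\gamma(x)^2}{m_\gamma}.$$

**Theorem 3.3.** *Under Assumption 3.1, every regular $x$ satisfies*

$$\mu(0,x)\le\mu_0(x)+C\Lambda^C\sqrt{Td^{k-1}/n}.$$

*If $x$ has independent Poisson coordinates whose intensities obey the bounds of Assumption 3.1, then $\mathbb E\{\mu(0,x)-\mu_0(x)\}^2\lessapprox Td^{k-1}/n$.*

Up to powers of $\Lambda$, the squared error is a fraction $T/d$ of the typical value of $\mu_0^2$. For $k=2$ and a record without repeated codes, $\mu_0^2$ is the sum of the reciprocal expected co-occurrence counts over the pairs in the record. Patients with rare codes are therefore the most exposed.

**Corollary 3.2.** *Consider the model of Cai et al. (2024) with Poisson lengths and modality sizes $d_1\asymp d_2\to\infty$. Suppose that $d^a\le\bar T_M\le d^{1-a}$ for a fixed $a>0$, and that the logits have variance $o(1/\log d)$ uniformly. Let $x$ be the record of a new patient from this model. If $N/n\to\mu_*^2\in[0,\infty]$, then for each $\alpha\in(0,1)$,*

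$$\mathrm{Pow}_{0,x}(\alpha)\longrightarrow\Phi\big(\Phi^{-1}(\alpha)+\mu_*\big)$$

*in probability over $x$ and the latent variables.*

The variance condition follows from Assumptions 3.1 and 3.3 of that paper when its embedding dimension is $o(d/\log d)$. For matrices, $\mu_*=\lim d/\sqrt{2n}$. The sample size condition in its Assumption 3.2 gives $\mu_*=0$, so the privacy claim is correct in that regime. For $n\ll d^2$, the summary exposes membership with probability tending to one.

### 3.2 Comparison with Existing Guarantees

For matrices, two general arguments were available. Normal approximation in total variation needs $n\gg d^3$, even for Gaussian data. Counting the bits in the release bounds the average information per patient by $O(d^2\log n/n)$. That bound says nothing about a given record, and it identifies neither the best attack nor its power. Theorem 3.2 does both, and it applies when $n\asymp d^2$. For changes in a few codes, it applies to much smaller cohorts.

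The exponent in $\Delta$ matches the range of the reconstruction attacks of Kasiviswanathan et al. (2010) for dense binary data. It is also necessary in our model, where the Gaussian prediction fails below it.

**Theorem 3.4.** *Let $\theta_{iw}\equiv d^{-a}$ and $n=\lfloor d^{a+b}\rfloor$, where $0<a<1$ and $(k-1)\max(a,1-a)<b<k-1$. There are regular records $x$ and $x'=x+e_w$ such that, as $d\to\infty$,*

$$\mu(x,x')\to0\qquad\text{but}\qquad \mathrm{TV}\big(Z+\psi(x'),Z+\psi(x)\big)\ge2^{1-k}-o(1).$$

The proofs of both corollaries and of Theorems 3.3 and 3.4 are in Supplementary S2.4.

## 4 Application to Electronic Health Records Studies

This section uses only the sizes reported by Cai et al. (2024). We have not analyzed their data. They count co-occurrences within time windows, so the figures indicate orders of magnitude only.

Their rheumatoid arthritis cohort has $n=53{,}716$ and $d=4{,}668$, which gives $\sqrt{N/n}\approx14$. Their biobank study has $n\approx140{,}000$ and $d=117{,}719$, which gives $\sqrt{N/n}\approx220$. For comparison, $\mu=1$ allows power $0.26$ at level $0.05$. Reaching that value with $d=4{,}668$ would take about eleven million patients. The first study keeps features that occur more than 15 times, whereas Theorem 3.1 asks for counts well above $d$. Both studies therefore lie far outside the range in which aggregation alone protects patients under the model.

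## 5 Discussion and Conclusion

Exact co-occurrence summaries behave as a Gaussian mechanism once every feature count is well above $d^{k-1}$. The same condition protects individual codes, while hiding membership requires $n\gg d^k$. Each additional order of co-occurrence multiplies the required cohort size by about $d$, which is a real cost of tensor extensions of CLAIME.

The guarantee has limits. It rests on the attacker's uncertainty about the other records, so it is weaker than worst-case differential privacy. Records known to the attacker must be removed from $n$, and repeated releases from overlapping cohorts are not covered. In a federated study, each site must be assessed with its own $n$ unless only the pooled summary is revealed. We have not optimized the exponent $1/12$ or the powers of $\Lambda$, so the bounds are not yet numerical certificates. Fixed record lengths, binary features and windowed counts remain open.

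---

# Supplementary Material

## S1 Notation

**Subcohorts.** For $K\subset[n]$, let $Z_K=\sum_{i\in K}\psi(X_i)$, with law $P_K$ and covariance $\Gamma_K$. Put $P=P_{[n]}$ and $h_K(u)=\mathrm{TV}(Z_K+u,Z_K)$. The function $h_K$ is even and subadditive, and it can only decrease when $K$ grows.

**Differences.** Let $D_wf(x)=f(x+e_w)-f(x)$ and $D^\beta=\prod_wD_w^{\beta_w}$. The increment $u_w=D_w\psi$ is a polynomial map of degree $k-1$. Let $(\mathbf e_\gamma)$ be the standard basis of $\mathbb Z^N$. Then $D^\beta\psi(0)=\mathbf e_\beta$ for $1\le|\beta|\le k$, and $D^\beta\psi=0$ for $|\beta|>k$.

We identify $\ell\in\mathbb R^N$ with the polynomial $\ell(x)=\ell^\top\psi(x)$. Thus

$$\ell^\top u_w(x)=D_w\ell(x),\qquad \ell^\top\Gamma\ell=\sum_i\mathrm{Var}\,\ell(X_i),\qquad \|b\|=\sup\{\ell^\top b:\ell^\top\Gamma\ell\le1\}.$$

**Measures.** Finite signed measures on $\mathbb Z^N$ form a commutative algebra under convolution, which we write as a product. The norm $\|\cdot\|_1$ is submultiplicative. Let $\tau_u$ be the point mass at $u$ and let $\nabla_u=\tau_u-1$, so that $\|\nabla_uP_K\|_1=2h_K(u)$. The measure with density $g$ with respect to $P_K$ is written $g\cdot P_K$.

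Set $r=\lceil\Lambda^2\rceil$, and for $b\in\mathbb R^N$ define

$$\lambda(y)=\sum_{j=1}^r\frac{(-1)^{j-1}y^j}{j},\qquad \partial_b=\sum_\gamma b_\gamma\,\lambda(\nabla_{\mathbf e_\gamma}),\qquad \mathcal J(K)=\sup_{\|b\|\le1}\|\partial_bP_K\|_1.\tag{S1}$$

The measure $\partial_b$ is linear in $b$ and plays the role of $\log\tau_b$. The quantity $\mathcal J(K)$ can only decrease when $K$ grows.

**Negligible terms.** A quantity is *negligible* if it is at most $Cn^Ce^{-c\Lambda^2}$, and hence $O(n^{-10})$. Each of $X_{iw}$ and $\sum_wX_{iw}/(dq_w)$ has moment generating function at most $e^{2\Lambda}$ at $1$. Therefore

$$\mathbb P(X_i\text{ is not regular})\le(d+1)e^{2\Lambda-\Lambda^2}.\tag{S2}$$

Theorem 3.2 and Corollary 3.1 are vacuous unless

$$\Lambda^{C_0}\Delta\le1/C_0\tag{S3}$$

for a large constant $C_0$. We assume (S3) in their proofs, in Section S2.2, and in Lemmas S3.3, S3.4 and S3.6. It implies that $n$ is large and that $d,\Lambda\le n$.

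Let $\rho(x)=\sum_w(x_w+q_w)^2/q_w$. Then $\rho(x)\ge\rho(0)=T\ge1$, and $\rho(x)\lessapprox d$ for regular $x$. Under (S3), the Cauchy–Schwarz inequality and (S2) show that irregular records contribute negligibly to any fixed moment of $\rho(X_i)$.

## S2 Proof of Section 3

### S2.1 Protection of a Single Code

*Proof of Theorem 3.1.* We may assume that $n$ is large and $d,\Lambda\le n$, since otherwise the bound exceeds one. This proof uses nothing from Section S3.

*Step 1: a symmetric refinement.* Put feature $v$ in class $j$ if $2^{-j}\le q_v<2^{1-j}$. Let $A=\lceil k\Lambda^2\rceil$ and $\kappa=1/(2\Lambda A)$. For $v$ in class $j$, write $X_{iv}$ as a sum of independent Poisson variables: $A$ *parts*, each of intensity $\kappa2^{-j}$, and one *residual*. The residual has intensity at least $\theta_{iv}/2$.

Add independent *dummy* features of intensity $\kappa2^{-j}$ to each nonempty class $j$, until its parts and dummies number $\lceil20Ad/\kappa\rceil$ in total. The refined model has $d^+\lessapprox d$ features. We mark its objects with a superscript $+$.

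Two properties follow.

* Deleting the dummies and adding the parts to their residuals maps refined records to original records. By Vandermonde's identity, this map is induced by a linear map of the summaries of order $k$.
* The law of every refined record is invariant under permutations of the parts and dummies within each class.

*Step 2: one increment is hard to detect.* Let $\xi_i$ be the residual count of $w$ for patient $i$, and let $\mathcal F$ be generated by all other refined counts. Given $\mathcal F$, at most $(d^++1)^{k-1}$ coordinates of $Z^+$ are random. Each has mean at most $n\Lambda^k$, and hence entropy $O(\log n)$. By independence,

$$\sum_iI(\xi_i;Z^+\mid\mathcal F)\le H(Z^+\mid\mathcal F)\lessapprox d^{k-1}.$$

Choose $i$ with the smallest term, and let $Y$ denote the other entries of $X_i^+$. Since $\xi_i$ is independent of $\mathcal F$,

$$I(\xi_i;Z^+\mid Y)\le I(\xi_i;Z^+\mid\mathcal F)\lessapprox d^{k-1}/n.$$

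Let $t_j$ be the total variation distance between the law of $Z^+$ given $(Y,\xi_i=j)$ and its law given $Y$. Pinsker's inequality gives $\mathbb Et_{\xi_i}^2\lessapprox d^{k-1}/n$. Write $h^+=h^+_{[n]\setminus\{i\}}$, and let $u^+$ be the increment in the residual of $w$. With $\vartheta=\mathbb E\xi_i\ge q_w/(2\Lambda)$,

$$\mathbb Eh^+(u^+(X_i^+))\le\mathbb E[t_{\xi_i}+t_{\xi_i+1}]=\mathbb E\big[t_{\xi_i}(1+\xi_i/\vartheta)\big]\le\sqrt{(4+1/\vartheta)\,\mathbb Et_{\xi_i}^2}=:\eta.$$

Thus $\eta\lessapprox\sqrt{d^{k-1}/(nq_w)}$.

*Step 3: transfer to every record.* Call a refined record *rich* if its vector of residuals is regular and, in each nonempty class $j$, its parts and dummies include at least $2^{1-j}Ad$ ones and at least $Ad$ zeros. The expected numbers are at least $7\cdot2^{-j}Ad\ge3A$ and $7Ad$. By Chernoff's bound and (S2), $X_i^+$ is rich with probability at least $1/2$. Hence some rich $y$ satisfies $h^+(u^+(y))\le2\eta$. Let $y^0\in\mathbb N^d$ be its vector of residuals.

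Let $z\in\mathbb N^d$ satisfy $\max_vz_v\le A$ and $\sum_vz_v/q_v\le Ad$. Its total in class $j$ is at most $2^{1-j}Ad$. We can therefore permute $y$ within classes so that the parts of each $v$ hold $z_v$ ones and otherwise zeros. All other values go to dummies.

By symmetry, this permutation does not change $h^+(u^+(y))$. Passing to the original features and restoring patient $i$ cannot increase total variation. So

$$h_{[n]}(u_w(y^0+z))\le2\eta\qquad\text{for every such }z.$$

Since $u_w$ has degree $k-1$, its $k$-th difference in the direction $y^0$ vanishes:

$$u_w(x)=\sum_{l=1}^k(-1)^{l-1}\binom kl\,u_w\big(y^0+[x+(l-1)y^0]\big).$$

Each bracket is an allowed $z$. Subadditivity gives $h_{[n]}(u_w(x))\le2^{k+1}\eta$. ∎

### S2.2 Linearity of the Score

Let $L=\lceil\Delta^{-1/3}\rceil$, and let $\mathcal G_1,\dots,\mathcal G_L$ be the groups of patients given by Lemma S3.3. Put $K^{(j)}=\mathcal G_1\cup\dots\cup\mathcal G_{2j+1}$. By (S3), $L$ is much larger than $r$.

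**Proposition S2.1.** *We have $\mathcal J(K^{(r)})\le5\sqrt L$. Moreover, for every $b\in\mathbb R^N$,*

$$\|\partial_bP-S_b\cdot P\|_1\lessapprox\Delta^{1/6}\|b\|.$$

*Proof.* Let $K_0,K_1,K_2$ be disjoint nonempty unions of groups, and let $K$ be their union. Set

$$S=b^\top\Gamma_{K_0}^{-1}(Z_{K_0}-\mathbb EZ_{K_0}),\qquad s^2=\mathbb ES^2=b^\top\Gamma_{K_0}^{-1}b,\qquad\sigma=\mathbb E[S\,\tau_{Z_K}].$$

Then $\|\sigma\|_1\le s$. We first prove that, for a negligible $\zeta$,

$$\|\partial_bP_K-\sigma\|_1\le s\big\{C\Lambda^C\sqrt{L\Delta}\,\mathcal J(K_1)+\zeta\big\}.\tag{S4}$$

*Step 1: weighted sums of increments.* For an array $a=(a_{iw})$ of functions on $\mathbb N^d$, indexed by $i\in K_0$ and $w\in[d]$, define

$$|a|^2=\sum_{i,w}\theta_{iw}\mathbb Ea_{iw}(X_i)^2,\qquad U(a)=\sum_{i,w}\theta_{iw}a_{iw}(X_i)u_w(X_i).$$

Pairing with $\ell$, and using the Cauchy–Schwarz inequality and Lemma S3.1(a), gives

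$$\|\mathbb EU(a)\|\le C|a|.\tag{S5}$$

If $a$ vanishes on irregular records, then independence across patients and (S9) give

$$\mathbb E\|U(a)-\mathbb EU(a)\|^2\lessapprox d^{k-1}\sum_{i,w}\frac{\theta_{iw}^2\,\mathbb Ea_{iw}(X_i)^2}{nq_w}\lessapprox\Delta|a|^2.\tag{S6}$$

*Step 2: integration by parts.* Apply Lemma S3.1(b) to the polynomial $\Gamma_{K_0}^{-1}b$, separately for each $i\in K_0$. This gives an array $a$ with $|a|\le s$ such that

$$\mathbb EU(a)=\mathbb E[SZ_{K_0}]=b,\qquad \sigma=\sum_{i,w}\theta_{iw}\,\mathbb E\big[a_{iw}(X_i)\,\tau_{Z_{K_0}}\nabla_{u_w(X_i)}\big]P_{K_1}P_{K_2}.$$

Let $\tilde a$ be $a$ set to zero on irregular records. By the Cauchy–Schwarz inequality, (S2) and Lemma S3.2, replacing $a$ by $\tilde a$ changes each identity by a negligible multiple of $s$.

Now apply Lemma S3.6 with $t=0$ to each increment $u_w(x)$, and call the resulting function $g_{w,x}$. Since $\partial_u$ is linear in $u$, the measure $\sigma$ differs by a negligible multiple of $s$ from

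$$\mathbb E\big[\tau_{Z_{K_0}+Z_{K_2}}\,\partial_V\big]P_{K_1},\qquad V=\sum_{i,w}\theta_{iw}\tilde a_{iw}(X_i)\{1+g_{w,X_i}(Z_{K_2})\}u_w(X_i).$$

The same expression with $b$ in place of $V$ equals $\partial_bP_K$. The difference of the two expressions has norm at most $\mathcal J(K_1)\,\mathbb E\|V-b\|$.

Conditionally on $Z_{K_2}$, we have $V=U(\tilde a)+U(a')$. Here $a'$ vanishes on irregular records, and $|a'|\lessapprox\sqrt{L\Delta}\,s$. By (S5) and (S6), $\mathbb E\|V-b\|\lessapprox\sqrt{L\Delta}\,s$. This proves (S4).

*Step 3: contraction.* Take $K_1=K^{(j)}$, and let $K_0$ and $K_2$ be the next two groups. Then $s\le\sqrt{2L}\,\|b\|$. Since $L\sqrt\Delta\le2\Delta^{1/6}$, conditions (S3) and (S4) give

$$\mathcal J(K^{(j+1)})\le2\sqrt L+\tfrac12\mathcal J(K^{(j)}).$$

By (S10), $\|\partial_bP_{\mathcal G_1}\|_1\le\sum_\gamma|b_\gamma|\le\sqrt{N\,\mathrm{tr}\,\Gamma}\,\|b\|$. So $\mathcal J(K^{(0)})\le n^C$. After $r$ steps,

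$$\mathcal J(K^{(r)})\le4\sqrt L+2^{-r}n^C\le5\sqrt L.$$

*Step 4: conclusion.* Take $K_1=K^{(r)}$ and $K_2=\mathcal G_{2r+2}$, and let $K_0$ contain all remaining patients. Then $\Gamma_{K_0}\succeq\{1-(4r+4)/L\}\Gamma$. Hence

$$\|\sigma-S_b\cdot P\|_1^2\le\mathbb E\{S-S_b(Z)\}^2=s^2-\|b\|^2\lessapprox\|b\|^2/L.$$

Together with (S4), this bounds the error by $C\Lambda^C(L\sqrt\Delta+L^{-1/2})\|b\|\lessapprox\Delta^{1/6}\|b\|$. ∎

### S2.3 The Optimal Power

*Proof of Theorem 3.2.* Let $B=\psi(x')-\psi(x)$. The statistic of the linear attack equals $S_B(Z)$ under $x$, and $S_B(Z)+\mu^2$ under $x'$. The lower bound follows from Lemma S3.4, using the threshold $\mu\,\Phi^{-1}(1-\alpha+\varepsilon)$ when $\alpha>\varepsilon$.

For the upper bound, let $x^0$ be the coordinatewise minimum of $x$ and $x'$. Adding one code at a time gives

$$\psi(x')-\psi(x^0)=\sum_{l\in I_+}u^l,\qquad\psi(x)-\psi(x^0)=\sum_{l\in I_-}u^l.$$

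Each $u^l$ is an increment $u_w(y)$ at a regular record $y$, and feature $w$ appears $|x_w-x'_w|$ times. By (S9), for all real weights $c_l$,

$$\Big\|\sum_lc_lu^l\Big\|\lessapprox R\max_l|c_l|.\tag{S7}$$

In particular, $\mu\lessapprox R$.

For $t\in[0,1]$, put $(t_l,s_l)=(t,1)$ on $I_+$ and $(t_l,s_l)=(1-t,-1)$ on $I_-$. The probability measures

$$Q_t=\tau_{\psi(x^0)}\prod_l(1+t_l\nabla_{u^l})$$

interpolate between $\tau_{\psi(x)}$ and $\tau_{\psi(x')}$. In the derivative $\dot Q_t$, the $l$-th term has $s_l\nabla_{u^l}$ in place of the $l$-th factor.

Apply Lemma S3.6 to that term, with parameter $t_l$, with $K_2=\mathcal G_{2r+2}$, and with $K_1=[n]\setminus K_2$. This restores the missing factor. Up to a negligible error,

$$\dot Q_tP=Q_t\,\mathbb E\big[\tau_{Z_{K_2}}\,\partial_{B+W}\big]P_{K_1},\qquad W=\sum_ls_lg_l(Z_{K_2})u^l.$$

By (S7), $\|W\|\lessapprox\sqrt{L\Delta}\,R$. Also $\mathcal J(K_1)\le\mathcal J(K^{(r)})\le5\sqrt L$. Proposition S2.1 therefore gives

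$$\|\dot Q_tP-Q_t(S_B\cdot P)\|_1\lessapprox(1+R)\Delta^{1/6}.\tag{S8}$$

Fix a test $F$ of level $\alpha$. Let $F_t(z)=\int F(z+y)\,Q_t(dy)$ and $f(t)=\mathbb EF_t(Z)$. Then $f(0)\le\alpha$, and $f(1)$ is the power of $F$.

By Lemma S3.4, we can couple $Z$ with a standard normal $\xi$ so that $\mathbb E|S_B(Z)-\mu\xi|\lessapprox\mu\sqrt\Delta$. Since $0\le F_t\le1$, the Neyman–Pearson argument gives $\mathbb E[F_t(Z)\xi]\le\varphi(\Phi^{-1}(f(t)))$. Combining these facts with (S8),

$$f'(t)\le\mu\,\varphi(\Phi^{-1}(f(t)))+\eta^2,\qquad\eta^2=C\Lambda^C(1+R)\Delta^{1/6}.$$

We may assume $\eta<1/2$. Let $\tilde f$ be $f$ clipped to $[\eta,1-\eta]$. On this interval $\varphi\circ\Phi^{-1}\ge\eta/2$, by concavity. Hence $(\Phi^{-1}\circ\tilde f)'\le\mu+2\eta$ almost everywhere. Integrating,

$$f(1)\le\tilde f(1)+\eta\le G_{\mu+2\eta}(\alpha+\eta)+\eta\le G_\mu(\alpha+\eta)+2\eta.\qquad∎$$

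### S2.4 Consequences and Sharpness

*Proof of Corollary 3.1.* Use Lemma S3.3 to form $J=\lceil128\log(2/\delta)\rceil\lessapprox1$ groups. For each group, the quantities $\mu^2$, $R^2$ and $\Delta$ are at most $2J$ times their values for the full cohort. Total variation equals $\sup_\alpha\{\mathrm{Pow}(\alpha)-\alpha\}$, and $G_\mu(\alpha)-\alpha\le\mu$. So Theorem 3.2 gives, for each group $\mathcal G$,

$$h_{\mathcal G}(\psi(x')-\psi(x))\le\sqrt{2J}\,\mu+C\Lambda^C\sqrt{1+R}\;\Delta^{1/12}.$$

Now apply Lemma S3.5. ∎

*Proof of Theorem 3.3.* Write $\mu=\mu(0,x)$ and $\omega=Td^{k-1}/n$. We use the Charlier polynomials $\chi_\gamma$ from the proof of Lemma S3.1.

The Charlier coefficients of order $k$ of a polynomial $\ell$ are the $\ell_\gamma$, and $m_\gamma=\sum_i\theta_i^\gamma/\gamma!$. Therefore

$$\sum_{|\gamma|=k}m_\gamma\ell_\gamma^2\le\ell^\top\Gamma\ell.$$

For $1\le j<k$, apply Lemma S3.1(c) to $\ell_\gamma=D^\gamma\ell(0)$, then use part (a) and average over patients. This gives

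$$\sum_{|\gamma|=j}q^\gamma\ell_\gamma^2\lessapprox T^{k-j}\,\ell^\top\Gamma\ell/n.$$

By the Cauchy–Schwarz inequality, $\mu\le\mu_0+E_0$, where

$$E_0^2=C\Lambda^C\sum_{j=1}^{k-1}\frac{T^{k-j}}n\sum_{|\gamma|=j}\frac{\psi_\gamma(x)^2}{q^\gamma}.$$

The inner sum is at most $\rho(x)^j\lessapprox d^j$ for regular $x$. Its mean is $\lessapprox d^j$ for Poisson $x$. Since $T\le d$, this proves the first claim and shows that $\mathbb EE_0^2\lessapprox\omega$.

For the lower bound, let $\chi_\gamma$ refer to the law of $x$. Take $\ell_\gamma=\chi_\gamma(x)/m_\gamma$ for $|\gamma|=k$, and $\ell_\gamma=0$ otherwise. With sums over $|\gamma|=k$, define

$$\tilde\mu^2=\sum\frac{\chi_\gamma(x)^2}{m_\gamma},\qquad E_1^2=\sum\frac{\{\psi_\gamma(x)-\chi_\gamma(x)\}^2}{m_\gamma},\qquad E_2^2=\ell^\top\Gamma\ell-\tilde\mu^2\ge0.$$

Let $\hat q_\gamma=\max\{q_w:\gamma_w>0\}$. The expansion $\psi_\gamma=\sum_{\beta\le\gamma}\chi_\beta\,\theta^{\gamma-\beta}/(\gamma-\beta)!$ gives

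$$\mathbb E\{\psi_\gamma(x)-\chi_\gamma(x)\}^2\lessapprox q^\gamma\hat q_\gamma,\qquad\Gamma_{\gamma\gamma}-m_\gamma\lessapprox nq^\gamma\hat q_\gamma.$$

The $\ell_\gamma$ are orthogonal random variables, so $\mathbb EE_2^2=\sum(\Gamma_{\gamma\gamma}-m_\gamma)\mathbb E\ell_\gamma^2$. Since $\sum\hat q_\gamma\le Td^{k-1}$, we get $\mathbb EE_1^2+\mathbb EE_2^2\lessapprox\omega$. Finally, if $\ell\ne0$,

$$\mu\ge\frac{\ell(x)}{(\ell^\top\Gamma\ell)^{1/2}},\qquad \ell(x)\ge\tilde\mu^2-\tilde\mu E_1,\qquad(\ell^\top\Gamma\ell)^{1/2}\le\tilde\mu+E_2.$$

It follows that $\mu\ge\tilde\mu-E_1-E_2\ge\mu_0-2E_1-E_2$. The same conclusion is trivial if $\ell=0$. ∎

*Proof of Corollary 3.2.* Suppose first that $0<\mu_*<\infty$, so that $n\asymp d^k$. Take $q_w=\bar T_M/d_M$ and $\Lambda=\log n$. The largest absolute logit tends to zero in probability. Hence all intensities, including those of the target, equal $(1+o(1))q_w$ uniformly.

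It follows that $\Delta=O(d^{-a})$ and $R=O_P(1)$, and that $x$ is regular with probability tending to one. Theorem 3.3 gives $\mu(0,x)-\mu_0(x)\to0$ in probability.

The terms of $\mu_0^2$ with a repeated feature have total mean $O(d^{k-1}/n)\to0$. The other terms sum to $(1+o(1))/n$ times the $k$-th elementary symmetric polynomial of $y_w=x_w^2/q_w$. We have $\mathbb Ey_w=1+o(1)$ and $\mathbb Ey_w^2=O(d^{1-a})$. So $\sum y_w/d\to1$ and $\sum y_w^2/d^2\to0$ in probability, and that polynomial equals $(1+o_P(1))d^k/k!$. Thus $\mu_0\to\mu_*$, and Theorem 3.2 applies.

The cases $\mu_*=0$ and $\mu_*=\infty$ follow by comparison, since adding patients cannot increase the power. ∎

*Proof of Theorem 3.4.* The chain rule gives

$$\sum_\gamma H(Z_\gamma\mid Z_{-\gamma})\le H(Z)\le H(X_1,\dots,X_n)=O(d^{1+b}\log d)=o(d^k).$$

So for some $\gamma$ with $|\gamma|=k$, the coordinate $Z_\gamma$ equals a function of the other coordinates with probability $1-o(1)$. Testing this identity shows that $h_{[n]}(\mathbf e_\gamma)\to1$.

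Now $\mathbf e_\gamma=D^\gamma\psi(0)$ is a signed sum of $2^{k-1}$ increments $u_w(x)$ with $|x|\le k-1$. One of them has $h_{[n]}(u_w(x))\ge2^{1-k}-o(1)$. For this increment, Lemma S3.2 with $q_w=d^{-a}$ and $\Lambda=\log n$ gives

$$\|u_w(x)\|^2\lessapprox\rho(x)^{k-1}/d^{b}\lessapprox(d^a+d^{1-a})^{k-1}/d^b.$$

The right side tends to zero at a polynomial rate. ∎

## S3 Auxiliary Results

**Lemma S3.1.** *Let $X$ have independent Poisson coordinates whose intensities $\theta_w$ obey the bounds of Assumption 3.1. Let $f$ be a polynomial of degree at most $j\le k$.*

*(a) For $l\ge1$, $\sum_{|\beta|=l}\frac{\theta^\beta}{\beta!}\mathbb E\{D^\beta f(X)\}^2\le2^k\,\mathrm{Var}f(X)$. For polynomials of any degree, $\mathrm{Var}f(X)\le\sum_w\theta_w\mathbb E\{D_wf(X)\}^2$.*

*(b) There are polynomials $a_w$ with $\sum_w\theta_w\mathbb Ea_w(X)^2\le\mathrm{Var}f(X)$ such that every $F$ of polynomial growth satisfies*

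$$\mathrm{Cov}(f(X),F(X))=\sum_w\theta_w\mathbb E[a_w(X)D_wF(X)].$$

*(c) For every $x\in\mathbb N^d$, $f(x)^2\lessapprox\rho(x)^j\,\mathbb Ef(X)^2$.*

*Proof.* The Charlier polynomials are defined by $\sum_\gamma\chi_\gamma(x)s^\gamma=\prod_w(1+s_w)^{x_w}e^{-\theta_ws_w}$. The generating function shows that they are orthogonal, and that

$$\mathbb E\chi_\gamma^2=\frac{\theta^\gamma}{\gamma!},\qquad D_w\chi_\gamma=\chi_{\gamma-e_w},\qquad\mathbb E[F\chi_\gamma]=\frac{\theta^\gamma}{\gamma!}\mathbb ED^\gamma F,\qquad|\chi_\gamma(x)|\le\frac{(x+\theta)^\gamma}{\gamma!}.$$

Write $f=\sum_\gamma f_\gamma\chi_\gamma$. The sum in (a) equals $\sum_\gamma\binom{|\gamma|}{l}f_\gamma^2\theta^\gamma/\gamma!$, which gives both inequalities. For (b), take $a_w=\sum_{\gamma\ge e_w}f_\gamma\chi_{\gamma-e_w}/|\gamma|$. For (c), use the Cauchy–Schwarz inequality and

$$\sum_{|\gamma|\le j}\frac{\gamma!\,\chi_\gamma(x)^2}{\theta^\gamma}\le\sum_{l\le j}\frac1{l!}\Big(\sum_w\frac{(x_w+\theta_w)^2}{\theta_w}\Big)^l\lessapprox\rho(x)^j.\qquad∎$$

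**Lemma S3.2.** *For each $\ell\in\mathbb R^N$ there are $\kappa_w\ge0$ with $\sum_wnq_w\kappa_w^2\lessapprox\ell^\top\Gamma\ell$ and $|D_w\ell(x)|\le\rho(x)^{(k-1)/2}\kappa_w$ for all $x$. Consequently, for regular records $y_l$, features $w_l$ and real numbers $c_l$,*

$$\Big\|\sum_lc_lu_{w_l}(y_l)\Big\|^2\lessapprox d^{k-1}\sum_w\frac1{nq_w}\Big(\sum_{l:w_l=w}|c_l|\Big)^2.\tag{S9}$$

*Proof.* Take $\kappa_w^2=C\Lambda^Cn^{-1}\sum_i\mathbb E\{D_w\ell(X_i)\}^2$, and use parts (a) and (c) of Lemma S3.1. For (S9), pair the sum with $\ell$ and apply the Cauchy–Schwarz inequality over $w$. ∎

**Lemma S3.3.** *For each $i$, $\Gamma_{\{i\}}\preceq C\Lambda^C\Delta\,\Gamma$. For each integer $1\le J\le\Delta^{-1/2}$, the patients can be partitioned into $J$ groups $\mathcal G$, each with $|\mathcal G|\ge n/(2J)$ and $\Gamma/(2J)\preceq\Gamma_{\mathcal G}\preceq2\Gamma/J$.*

*Proof.* Lemmas S3.1(a) and S3.2 give

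$$\mathrm{Var}\,\ell(X_i)\lessapprox\mathbb E\rho(X_i)^{k-1}\,\ell^\top\Gamma\ell/n\lessapprox\Delta\,\ell^\top\Gamma\ell.$$

We use the following form of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $A_i$ be independent $N\times N$ matrices with $0\preceq A_i\preceq\kappa I$ and $\sum\mathbb EA_i=\nu I$. Then the eigenvalues of $\sum A_i$ lie in $[\nu/2,2\nu]$, except with probability $2Ne^{-\nu/(8\kappa)}$.

Assign patients to groups independently and uniformly. Apply the bound to $A_i=\mathbf 1\{i\in\mathcal G\}\Gamma^{-1/2}\Gamma_{\{i\}}\Gamma^{-1/2}$, and its scalar case to $|\mathcal G|$. Since $\log(JN)\le C\Lambda$, condition (S3) makes the total failure probability less than one. ∎

**Lemma S3.4.** *For $b\ne0$, the Kolmogorov and Wasserstein-1 distances between $S_b(Z)/\|b\|$ and the standard normal law are $\lessapprox\sqrt\Delta$.*

*Proof.* Assume $\|b\|=1$. Let $\ell=\Gamma^{-1}b$ and $Y_i=\ell(X_i)-\mathbb E\ell(X_i)$, so that $S_b(Z)=\sum Y_i$ and $\sum\mathbb EY_i^2=1$. Lemma S3.1(a), applied to $Y_i^2$, gives

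$$\mathrm{Var}(Y_i^2)\le\sum_w\theta_{iw}\mathbb E\big[8Y_i^2\{D_w\ell(X_i)\}^2+2\{D_w\ell(X_i)\}^4\big].$$

On regular records, Lemma S3.2 bounds both $\sum_w\theta_{iw}(D_w\ell)^2$ and $\max_w(D_w\ell)^2$ by $C\Lambda^C\Delta$. Irregular records contribute negligibly, by Lemmas S3.1(c) and S3.2. Also $\mathbb EY_i^2\lessapprox\Delta$, by Lemma S3.3.

Therefore $\sum\mathbb EY_i^4\lessapprox\Delta$, and so $\sum\mathbb E|Y_i|^3\lessapprox\sqrt\Delta$. For independent centered summands of total variance one, both distances are at most $C\sum\mathbb E|Y_i|^3$ (Chen et al., 2011, Chapters 3 and 4). ∎

**Lemma S3.5.** *Let $Y_1,\dots,Y_J$ be independent in $\mathbb Z^N$, with $\mathrm{TV}(Y_j+u,Y_j)\le\eta\le1/8$ for every $j$. Let $Q$ be the law of their sum. For all sets $A$,*

$$(\tau_{\pm u}Q)(A)\le e^{68\eta}Q(A)+2e^{-J/128}.$$

*Consequently, $\nabla_uQ=g\cdot Q+\nu$ with $\sup|g|\le C\eta$ and $\|\nu\|_1\le4e^{-J/128}$.*

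*Proof.* Assume $u\ne0$, and let $l=\lfloor1/(2\eta)\rfloor$, so that $l-1\ge1/(4\eta)$. Write the mass function $p$ of $Y_j$ as $\int_0^\infty\mathbf 1\{p>t\}\,dt$. Each level set is a union of maximal arithmetic progressions with step $u$. The number of progressions integrates to $\mathrm{TV}(Y_j+u,Y_j)$.

Cut each progression into blocks of $l$ points and a shorter remainder. The remainders carry mass at most $l\eta\le1/2$. Thus $p$ is a mixture that gives weight at least $1/2$ to uniform laws on blocks.

Condition on the mixture components, and on those $Y_j$ not drawn from a block. The sum is then a constant plus $Vu$, where $V$ is a sum of $s$ independent uniform variables on $\{0,\dots,l-1\}$. By Hoeffding's inequality, $s\ge J/4$ except with probability $e^{-J/8}$.

The mass function $f$ of $V$ is symmetric, log-concave, and at most $1/l$. Put $a=s(l-1)$. Since $\mathbb P(V\ge3a/4)\ge4^{-s}$, some $z_1\ge3a/4$ has $f(z_1)\ge4^{-s}/(sl)$. For integers $0\le z\le5a/8$, log-concavity gives

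$$\log\frac{f(z)}{f(z+1)}\le\frac{\log f(z)-\log f(z_1)}{z_1-z}\le\frac{\log(s4^s)}{a/8}\le68\eta.$$

Hoeffding's inequality also gives $\mathbb P(V>5a/8)\le e^{-s/32}$. This proves the bound for $u$, and symmetry gives it for $-u$.

For the last claim, let $1+g$ be the ratio of $\tau_uQ$ to $Q$, clipped to $[e^{-68\eta},e^{68\eta}]$. ∎

**Lemma S3.6.** *Let $L=\lceil\Delta^{-1/3}\rceil$, and let $K_1,K_2$ be disjoint sets of at least $n/(2L)$ patients each. Let $u=u_w(x)$ with $x$ regular, and let $t\in[0,1]$. There is a function $g$ on $\mathbb Z^N$ with $\sup|g|\lessapprox\sqrt{L\Delta}$ such that*

$$\nabla_uP_{K_1}P_{K_2}-(1+t\nabla_u)\,(\partial_uP_{K_1})\,\big((1+g)\cdot P_{K_2}\big)$$

*has negligible norm. Moreover, for every $\gamma$,*

$$\|\lambda(\nabla_{\mathbf e_\gamma})P_{K_1}\|_1\le1.\tag{S10}$$

*Proof.* Split $K_1$ into $r$ pieces and $K_2$ into $r^2$ pieces of nearly equal size. Call $v$ *basic* if $v=D^\beta\psi(y)$ with $|\beta|\ge1$ and $y$ regular.

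A basic vector is a signed sum of at most $2^{k-1}$ increments, taken at records that are regular once $\Lambda$ is doubled. Theorem 3.1, applied to a piece $K$, therefore gives

$$\|\nabla_vP_K\|_1\le\eta:=C\Lambda^C\sqrt{L\Delta}\qquad\text{for every basic }v.$$

By (S3), $\eta$ is smaller than any constant we need.

Place one factor on each piece of $K_1$. This shows that a product of $j\le r$ basic differences, convolved with $P_{K_1}$, has norm at most $\eta^j$. In particular, $\|\lambda(\nabla_v)P_{K_1}\|_1\le1$ for basic $v$, which includes (S10).

Write $\mathsf A\equiv\mathsf A'$ if $\|(\mathsf A-\mathsf A')P_{K_1}\|_1$ is negligible. Let $p$ be a polynomial whose monomials have degrees in $(r,3r]$, and whose coefficients have absolute sum at most $C^r$. Since $\|\nabla_v\|_1\le2$, basic vectors $v,v'$ satisfy

$$\|p(\nabla_v,\nabla_{v'})P_{K_1}\|_1\le(4C\eta)^r\le e^{-r}.\tag{S11}$$

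*Step 1: the logarithm is linear.* The polynomial $\lambda(y+y'+yy')-\lambda(y)-\lambda(y')$ is of this form. Therefore

$$\lambda(\nabla_{v+v'})\equiv\lambda(\nabla_v)+\lambda(\nabla_{v'})\qquad\text{for basic }v,v'.$$

Apply this repeatedly to the identity

$$D^\beta\psi(y+e_{w'})=D^\beta\psi(y)+D^{\beta+e_{w'}}\psi(y),$$

removing one code at a time from $x$. The recursion ends at the vectors $D^\beta\psi(0)=\mathbf e_\beta$, and $D^\beta\psi$ is constant when $|\beta|=k$. So it uses at most $(1+|x|)^k\le n^C$ steps. Hence $\lambda(\nabla_u)\equiv\partial_u$.

*Step 2: factoring the difference.* Let $1+\omega(y)$ be the Taylor polynomial of degree $r$ of

$$\frac{y}{(1+ty)\log(1+y)}.$$

This function equals one at zero. It is analytic and bounded on $|y|\le1/2$, uniformly in $t$. So the $j$-th coefficient of $\omega$ is at most $C2^j$ in absolute value. By (S11),

$$\nabla_u\equiv(1+t\nabla_u)\,\lambda(\nabla_u)\,\{1+\omega(\nabla_u)\}.\tag{S12}$$

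*Step 3: the last factor is a small density.* Arrange the pieces of $K_2$ into $r$ blocks of $r$ pieces. By Lemma S3.5, each block $K$ satisfies $\nabla_uP_K=g_K\cdot P_K+\nu_K$, with $\sup|g_K|\le C\eta$ and $\|\nu_K\|_1\le4e^{-r/128}$.

Convolving $j\le r$ of these identities gives

$$\nabla_u^jP_{K_2}=g_j\cdot P_{K_2}+\nu_j,\qquad\sup|g_j|\le(C\eta)^j,\qquad\|\nu_j\|_1\le4j(C\eta)^{j-1}e^{-r/128}.$$

Summing against the coefficients of $\omega$ shows that $\omega(\nabla_u)P_{K_2}$ equals $g\cdot P_{K_2}$ up to a negligible error, with $\sup|g|\le C\eta$.

Finally, convolve (S12) with $P_{K_1}P_{K_2}$. The three factors $1+t\nabla_u$, $\lambda(\nabla_u)P_{K_1}$ and $\{1+\omega(\nabla_u)\}P_{K_2}$ have norm at most two. We may therefore substitute the conclusions of Steps 1 and 3 at a negligible cost. ∎
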